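# On sharp non-averaged performance bounds for economic MPC with terminal conditions without minimality of the optimal orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic model predictive control with terminal conditions is known to be approximately optimal in the Cesàro sense if the system is strictly dissipative with respect to a minimal periodic orbit. We prove a bound for the same scheme without assuming minimality, periodicity or dissipativity. Besides compactness, continuity and the terminal conditions, it needs bounded value functions and a feasibility and regularity condition near the optimal regime. The bound contains a constant $\Delta$, which is zero in the known case. If the optimal regime is one possibly non-minimal orbit, then $\Delta$ is exactly the limit of the worst-case performance gap. Adding strict dissipativity, we obtain an explicit error term, and we construct systems that attain it at every horizon. An example shows that terminal conditions and fixed discounts cannot remove $\Delta$ in general. Penalizing the horizon length removes it for finitely many optimal states, given suitable terminal conditions, local controllability and reachability.

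## I. Introduction

For economic model predictive control (EMPC) with terminal conditions, stability and averaged performance have been established for optimal steady states [2], periodic orbits [3] and more general regimes [4]. Averaged performance does not see transient costs, and Grüne and Panin [5] therefore derived non-averaged bounds for steady states. Along a periodic orbit, the accumulated cost generally oscillates. Cesàro summation resolves this [6] and is equivalent to the linear discounts of [7]. Mair, Schwenkel, Müller and Allgöwer [1, Thm. 20] used it to show that the closed-loop cost exceeds the infinite-horizon optimum by at most an error that vanishes as the horizon $N$ grows. Their theorem assumes strict dissipativity with respect to a periodic orbit that is *minimal*, i.e., visits no state twice per period, whereas their stability theorem also covers non-minimal orbits. The recent non-averaged bounds in [8] need no dissipativity, but they compare with a given policy instead of the optimum.

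In this work, we strengthen [1, Thm. 20] in four respects.

1. We drop minimality, periodicity and strict dissipativity, and keep weakened forms of the other assumptions. The bound then holds up to a constant $\Delta$, which is zero if the optimal stationary measure is unique (Theorem 9).
2. For one possibly non-minimal optimal orbit, the worst-case gap converges to $\Delta$. Hence it vanishes if and only if $\Delta=0$ (Theorem 12).
3. Under strict dissipativity with respect to such an orbit, we give an error term that cannot be improved in general (Theorem 15, Proposition 16). For quadratic dissipation and Lipschitz value and storage functions, it is of order $1/N$, compared with $N^{-1/4}$ in [1].
4. There is a system for which no terminal condition, fixed discount or horizon $N\ge2$ removes $\Delta$ (Proposition 17). A variable-horizon scheme removes it if there are finitely many optimal states, under the conditions of Proposition 19.

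Several of our tools are borrowed. Stationary measures are standard in long-run average control [9]. Our lower bound on the optimal cost is a Cesàro analogue of an inequality from discrete weak KAM theory [10, Prop. 3.4]. Ranking average-optimal cycles by a second criterion is the idea of bias optimality [11, Ch. 10]. Related iterative error estimates for nonnegative costs appear in [12], [13], and variable horizons go back to [14], [15].

*Outline:* Section II recalls the scheme, and Section III proves the general bound. Section IV contains the sharp results for periodic orbits. Section V treats the variable-horizon scheme, and Section VI concludes.

*Notation:* $\mathbb I_{[a,b]}$ is the set of integers in $[a,b]$, and $\|x\|_{\mathbb S}$ is the distance from $x$ to a set $\mathbb S$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. The class $\mathcal L$ consists of the non-increasing sequences with limit zero. The $j$-th iterate of a map $T$ is $T^j$.

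## II. EMPC scheme with terminal cost

We study the system $x(k+1)=f(x(k),u(k))$ with constraints $x(k)\in\mathbb X\subset\mathbb R^n$, $u(k)\in\mathbb U\subset\mathbb R^m$ and stage cost $\ell$. Let $\mathbb U^K(x)$, $K\le\infty$, be the set of feasible input sequences of length $K$ from $x$. We write $x_k$ for the resulting states and set
$$J^1_K(x,u):=\sum_{k=0}^{K-1}\ell(x_k,u(k)).$$
Given a terminal set $\mathbb X_{\rm f}\subseteq\mathbb X$ and a terminal cost $V_{\rm f}:\mathbb X_{\rm f}\to\mathbb R$, define for $N\ge0$
$$V_N(x):=\min\{J^1_N(x,u)+V_{\rm f}(x_N)\mid u\in\mathbb U^N(x),\ x_N\in\mathbb X_{\rm f}\}.\tag{1}$$
The feasible set is $\mathbb X_N$, and $V_N=+\infty$ outside it. Minimizers exist under Assumption 1 below. For $N\ge1$, an EMPC feedback $\mu_N$ assigns to each $x\in\mathbb X_N$ the first input of some minimizer.

As in [1], performance is measured by the Cesàro cost and its unconditioned optimum,
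$$J^{\rm ces}_\infty(x,u):=\limsup_{K\to\infty}\frac1K\sum_{k=1}^KJ^1_k(x,u),\qquad V^{\rm uc}_\infty(x):=\inf_{u\in\mathbb U^\infty(x)}J^{\rm ces}_\infty(x,u).$$
The Cesàro cost of the closed loop under a feedback $\mu$ is $J^{\rm cl}_\infty(x,\mu)$. The *worst-case performance gap* is
$$G_N:=\sup_{\mu_N}\ \sup_{x\in\mathbb X_N}\big(J^{\rm cl}_\infty(x,\mu_N)-V^{\rm uc}_\infty(x)\big).$$

## III. Performance guarantees

### A. Assumptions

**Assumption 1 (Continuity and compactness).** The sets $\mathbb X$, $\mathbb U$, $\mathbb X_{\rm f}$ are nonempty and compact, the functions $f$, $\ell$, $V_{\rm f}$ are continuous, and there is a feasible trajectory of infinite length.

We describe the optimal regime by measures, so that its shape need not be prescribed.

**Definition 2 (Optimal regime).** A Borel probability measure $\nu$ on the compact set $\{(x,u)\in\mathbb X\times\mathbb U\mid f(x,u)\in\mathbb X\}$ is *stationary* if $\int\varphi(f(x,u))\,d\nu=\int\varphi(x)\,d\nu$ for all continuous $\varphi:\mathbb X\to\mathbb R$. Let $\ell^\star$ be the minimum of $\int\ell\,d\nu$ over stationary $\nu$, and let $\mathcal M$ be the set of minimizers. The set of *optimal states* $\mathbb S$ is the smallest closed set with $\nu(\mathbb S\times\mathbb U)=1$ for all $\nu\in\mathcal M$.

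The *empirical measure* of a feasible trajectory of length $K$ gives mass $1/K$ to each pair $(x_k,u(k))$, $k<K$. For this measure, the two integrals in Definition 2 differ by at most $2\max|\varphi|/K$. Hence, for any feasible trajectories whose lengths tend to infinity, the empirical measures have weak limit points, and all of these are stationary. In particular, $\mathcal M$ is nonempty and weakly compact. From now on we shift $\ell$ so that $\ell^\star=0$.

A $p$-periodic orbit $\Pi=(\Pi_{\mathbb X},\Pi_{\mathbb U})$ is a feasible trajectory of length $p$ that returns to its initial state. Its empirical measure is stationary, so its total cost is nonnegative. We call $\Pi$ *optimal* if this cost is zero, and *minimal* if its $p$ states are distinct. The states of an optimal orbit lie in $\mathbb S$.

**Assumption 3 (Terminal conditions).** For each $x\in\mathbb X_{\rm f}$ there is $u_{\rm f}(x)\in\mathbb U$ such that $x^+:=f(x,u_{\rm f}(x))\in\mathbb X_{\rm f}$ and $V_{\rm f}(x)\ge\ell(x,u_{\rm f}(x))+V_{\rm f}(x^+)$.

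Appending $u_{\rm f}$ and concatenating input sequences gives, for $N,k\ge0$ and $u\in\mathbb U^k(x)$,
$$V_{N+1}\le V_N,\qquad V_{N+k}(x)\le J^1_k(x,u)+V_N(x_k).\tag{2}$$
The second relation is an equality along minimizers for $V_{N+k}(x)$.

**Assumption 4 (Regularity of $V_N$).** There are $N_0\in\mathbb N$, $\eta>0$, $B\in\mathbb R$ and $\gamma_V\in\mathcal K_\infty$ such that:

(a) $V_N\le B$ on $\mathbb X_N$ for all $N$;

(b) every $x\in\mathbb X$ with $\|x\|_{\mathbb S}\le\eta$ lies in $\mathbb X_{N_0}$;

(c) for $N\ge N_0$, $s\in\mathbb S$ and $x\in\mathbb X$ with $\|x-s\|\le\eta$,
$$V_{N+N_0}(x)\le V_N(s)+\gamma_V(\|x-s\|),\qquad V_{N+N_0}(s)\le V_N(x)+\gamma_V(\|x-s\|).$$

These assumptions follow from those of [1, Thm. 20], even without minimality. There, a periodic orbit $\Pi$ of zero cost has its states in $\mathbb X_{\rm f}$, and
$$\tilde\ell(x,u):=\ell(x,u)+\lambda(x)-\lambda(f(x,u))\ge\alpha(\|(x,u)\|_\Pi)\tag{3}$$
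holds with a continuous $\lambda$ and $\alpha\in\mathcal K_\infty$. Integrating (3) shows that $\ell^\star=0$ and that $\mathcal M$ consists of the stationary measures carried by $\Pi$. Thus $\mathbb S$ is the state set of $\Pi$. Part (b) is [1, Ass. 19]. By [1, Ass. 8], $|V_N(x)-V_N(s)|\le\gamma_V(\|x-s\|)$ for all $N$ and $x\in\mathbb X_N$, where $s\in\mathbb S$ is closest to $x$. Together with (2), this gives (a), and it gives (c) for small $\eta$. If $\Pi$ is minimal, stationarity forces equal weights on its points, so $\mathcal M$ is a singleton.

Uniqueness of the optimal measure is strictly weaker than strict dissipativity with respect to a minimal orbit.

**Example 1.** Let $\mathbb X=\mathbb U$ be the unit circle, $f(x,u)=u$ and $\ell(x,u)=\|u-F(x)\|^2$, where $F$ acts on angles by $\theta\mapsto\theta+\sin^2(\theta/2)$. All forward and backward orbits of $F$ converge to its fixed point $s$, so $\mathcal M$ contains only the point mass at $(s,s)$. Take $\mathbb X_{\rm f}=\{s\}$ and $V_{\rm f}=0$. For $N\ge1$, the functions $V_N(x)=\min_u(\ell(x,u)+V_{N-1}(u))$ share a Lipschitz constant, so Assumptions 1, 3 and 4 hold. For $x\ne s$, the periodic orbit through $F^{-j}(x),\dots,F^j(x)$ has total cost tending to zero. Strict dissipativity with any storage function would bound this cost below by $\alpha(\|x-s\|)$, so it fails.

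### B. Preliminary results

The first two lemmas take over the role of dissipativity.

**Lemma 5 (Cost away from $\mathbb S$).** Let Assumption 1 hold. For each $r>0$ there are $c_r,C_r>0$ such that $J^1_K(x,u)\ge c_rK-C_r$ for every feasible trajectory with $\|x_k\|_{\mathbb S}\ge r$ for all $k<K$.

*Proof.* There is $L$ such that every such trajectory of length $L$ costs at least $1$. Otherwise, a limit of empirical measures would satisfy $\int\ell\,d\nu\le0$. It would then belong to $\mathcal M$ while being carried by $\{\|x\|_{\mathbb S}\ge r\}$, which is impossible. Splitting into blocks of length $L$ gives $J^1_K\ge\lfloor K/L\rfloor-L\max|\ell|$. ∎

**Lemma 6 (Lower bound on accumulated costs).** Let Assumptions 1, 3 and 4 hold. There is $C>0$ such that $J^1_K(x,u)\ge-C$ for all feasible trajectories and $V_N\ge-C$ for all $N\ge0$.

*Proof.* Cover $\{x\in\mathbb X\mid\|x\|_{\mathbb S}\le\eta/2\}$ by finitely many, say $L$, closed balls of radius $\eta$ with centers in $\mathbb S$. Consider a piece of trajectory of length $k$ and cost $c$ whose first state $x$ and last state $y$ lie in the same ball, with center $s$. By Assumption 4(c) and (2), for all $M\ge N_0$,
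$$V_{M+k+2N_0}(s)\le V_{M+k+N_0}(x)+\gamma_V(\eta)\le c+V_{M+N_0}(y)+\gamma_V(\eta)\le V_M(s)+c+2\gamma_V(\eta).$$
If $c+2\gamma_V(\eta)<0$, iteration gives $\liminf_N V_N(s)/N<0$. The empirical measures of the corresponding minimizers then have a limit with negative cost, contradicting $\ell^\star=0$. Hence $c\ge-2\gamma_V(\eta)$.

Now split an arbitrary finite trajectory as follows. Follow it until it first lies in one of the balls, then until its last visit to that ball, and then for one more step. Repeat this until the trajectory ends. No ball is selected twice. We obtain at most $L+1$ pieces to which Lemma 5 applies with $r=\eta/2$, at most $L$ pieces of the type treated above, and at most $L$ single steps. Therefore
$$J^1_K\ge-(L+1)C_{\eta/2}-2L\gamma_V(\eta)-L\max|\ell|.$$
The bound on $V_N$ follows because $V_{\rm f}$ is bounded. ∎

Consequently, the decreasing limit $V_\infty:=\lim_NV_N$ takes values in $[-C,B]$ on $\bigcup_N\mathbb X_N$ and equals $+\infty$ elsewhere. Taking limits in (2) and in Assumption 4(c) yields
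$$V_\infty(x)\le J^1_k(x,u)+V_\infty(x_k),\tag{4}$$
$$|V_\infty(x)-V_\infty(s)|\le\gamma_V(\|x-s\|)\qquad(s\in\mathbb S,\ \|x-s\|\le\eta).\tag{5}$$

**Lemma 7 (Uniform convergence).** Let Assumptions 1, 3 and 4 hold. Then $\delta\in\mathcal L$, where
$$\delta(N):=\sup_{M\ge N}\ \sup_{x\in\mathbb X_M}\big(V_M(x)-V_\infty(x)\big).\tag{6}$$

*Proof.* The sequence is non-increasing and lies in $[0,B+C]$. Fix $r\in(0,\eta]$. Choose a finite set $\mathbb F\subseteq\mathbb S$ whose $r$-balls cover $\{\|y\|_{\mathbb S}\le r/2\}$, and choose $M_r\ge N_0$ with $V_{M_r}\le V_\infty+r$ on $\mathbb F$. By Assumption 4(c) and (5),
$$V_{M_r+N_0}(y)\le V_\infty(y)+r+2\gamma_V(r)\qquad(\|y\|_{\mathbb S}\le r/2).\tag{7}$$
Choose $K_r\in\mathbb N$ with $c_{r/2}K_r-C_{r/2}>B+C$. Let $M\ge N\ge K_r+M_r+N_0$, let $x\in\mathbb X_N$, and let $u$ be a minimizer for $V_M(x)$. Then $J^1_k(x,u)=V_M(x)-V_{M-k}(x_k)\le B+C$ for all $k\le M$. By Lemma 5, some $k<K_r$ satisfies $\|x_k\|_{\mathbb S}<r/2$. For this $k$, (2) and (7) give
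$$V_N(x)-V_M(x)\le V_{N-k}(x_k)-V_{M-k}(x_k)\le r+2\gamma_V(r).$$
Let $M\to\infty$. Since $r$ was arbitrary, $\delta(N)\to0$. ∎

By (5), $V_\infty$ is continuous on $\mathbb S$, so we can define
$$\underline V:=\min_{\nu\in\mathcal M}\int V_\infty(x)\,d\nu,\qquad\overline V:=\max_{\nu\in\mathcal M}\int V_\infty(x)\,d\nu,\qquad\Delta:=\overline V-\underline V.\tag{8}$$

**Lemma 8 (Trajectories of bounded cost).** Let Assumptions 1, 3 and 4 hold, and let $u\in\mathbb U^\infty(x)$ satisfy $\sup_kJ^1_k(x,u)<\infty$. Then $(x_k)$ has an accumulation point in $\mathbb S$, the values $V_\infty(x_k)$ are bounded, and all limit points of $\frac1K\sum_{k=1}^KV_\infty(x_k)$ lie in $[\underline V,\overline V]$.

*Proof.* Every limit of the empirical measures has nonpositive cost and thus lies in $\mathcal M$. Hence the averages of $\|x_k\|_{\mathbb S}$ tend to zero, which proves the first claim. By Assumption 4(b), the trajectory visits $\mathbb X_{N_0}$ infinitely often. So every $x_k$ lies in some $\mathbb X_N$, and $V_\infty(x_k)\in[-C,B]$.

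Extend $V_\infty|_{\mathbb S}$ to a continuous function $\varphi$ on $\mathbb X$. By (5) and uniform continuity, $V_\infty(y)-\varphi(y)\to0$ uniformly as $\|y\|_{\mathbb S}\to0$. For each $r>0$, the fraction of times with $\|x_k\|_{\mathbb S}\ge r$ tends to zero. Thus the averages of $(V_\infty-\varphi)(x_k)$ tend to zero. Finally, every limit point of the averages of $\varphi(x_k)$ equals $\int\varphi\,d\nu=\int V_\infty\,d\nu$ for some $\nu\in\mathcal M$. ∎

### C. Infinite-horizon non-averaged performance

**Theorem 9 (Non-averaged performance).** Let Assumptions 1, 3 and 4 hold, and let $\delta\in\mathcal L$ and $\Delta$ be given by (6) and (8). For all $N\ge1$, all $x\in\mathbb X_N$ and every EMPC feedback $\mu_N$,
$$J^{\rm cl}_\infty(x,\mu_N)\le V_N(x)-\underline V\le V^{\rm uc}_\infty(x)+\Delta+\delta(N).$$
In particular, $G_N\le\delta(N)$ if $\mathcal M$ is a singleton.

*Proof.* Let $u$ be the closed-loop input sequence. By (2),
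$$V_N(x_k)=\ell(x_k,u(k))+V_{N-1}(x_{k+1})\ge\ell(x_k,u(k))+V_N(x_{k+1}).$$
Hence the closed loop stays in $\mathbb X_N$, and $J^1_k(x,u)\le V_N(x)-V_\infty(x_k)\le B+C$. Averaging over $k$ and applying Lemma 8 proves the first inequality.

Next, let $u\in\mathbb U^\infty(x)$ be arbitrary. Lemma 6 gives $J^1_j\ge J^1_k-C$ for $j\ge k$. So if $J^1_k$ is unbounded above, it tends to $+\infty$, and $J^{\rm ces}_\infty(x,u)=+\infty$. Otherwise we average (4) and apply Lemma 8. In both cases $J^{\rm ces}_\infty(x,u)\ge V_\infty(x)-\overline V$. Therefore
$$V^{\rm uc}_\infty(x)\ge V_\infty(x)-\overline V\ge V_N(x)-\overline V-\delta(N),\tag{9}$$
which is the second inequality. ∎

## IV. Sharp bounds for periodic operation

### A. The performance gap

**Assumption 10 (Periodic operation).** $\mathbb S$ is the state set of an optimal $p$-periodic orbit $\Pi$, which need not be minimal.

Along any optimal periodic orbit, the one-step inequalities (4) sum to an equality. Hence every pair $(s,u)$ on such an orbit satisfies
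$$V_\infty(s)=\ell(s,u)+V_\infty(f(s,u)).\tag{10}$$
On $\mathbb S$, the function $V_\infty$ therefore agrees, up to a constant, with $h(\Pi_{\mathbb X}(i)):=-\sum_{j<i}\ell(\Pi(j))$. By Lemma 20 in the Appendix, both extrema in (8) are attained by minimal optimal orbits. Thus $\Delta$ is the largest minus the smallest mean of $h$ over these orbits. In particular, it does not depend on the terminal conditions.

**Lemma 11 (Value function on the orbit).** Let Assumptions 1, 3, 4 and 10 hold. Then $V_N=V_\infty$ on $\mathbb S$ for $N\ge p-1$. If $\mathcal M$ is a singleton, then also $\mathbb S\subseteq\mathbb X_{\rm f}$ and $V_{\rm f}=V_\infty$ on $\mathbb S$.

*Proof.* Let $E:=V_{\rm f}-V_\infty\ge0$ on $\mathbb X_{\rm f}$. By (1) and (4), $V_N\ge V_\infty+\inf E$ for all $N$, so $\inf E=0$. By Assumption 3 and (4), $E$ does not increase along trajectories generated by $u_{\rm f}$. These trajectories have bounded cost, so by Lemma 8 they accumulate in $\mathbb S\cap\mathbb X_{\rm f}$. At such points $E$ is continuous by (5). Since $\mathbb S$ is finite, some $s_0\in\mathbb S\cap\mathbb X_{\rm f}$ has $E(s_0)=0$.

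From any $s\in\mathbb S$, following $\Pi$ leads to $s_0$ within $p-1$ steps. By (2) and (10), this gives $V_{p-1}(s)\le V_\infty(s)$, which proves the first claim. If $\mathcal M=\{\nu\}$, the empirical measures of the $u_{\rm f}$-trajectory from $s_0$ converge to $\nu$. This trajectory thus accumulates at every point of $\mathbb S$, and $E=0$ along it. ∎

For a minimal orbit satisfying (3), we thus have $\Delta=0$, and $\underline V$ is the mean of $V_{\rm f}$ over the orbit. Theorem 9 then gives both inequalities of [1, Thm. 20]. The next theorem identifies the condition that replaces minimality.

**Theorem 12 (Exact asymptotic gap).** Let Assumptions 1, 3, 4 and 10 hold. Then
$$\Delta\le G_N\le\Delta+\delta(N)\qquad\text{for all }N\ge p.$$
Hence $G_N\to0$ if and only if $h$ has the same mean over all minimal optimal orbits.

*Proof.* The upper bound is Theorem 9. Let $\underline\Pi$ and $\overline\Pi$ be minimal optimal orbits attaining $\underline V$ and $\overline V$. By Lemma 11 and (10), each $(s,u)$ on $\underline\Pi$ satisfies $V_N(s)=\ell(s,u)+V_{N-1}(f(s,u))$. Since $\underline\Pi$ is minimal, some EMPC feedback follows it. For this feedback and a state $s$ of $\underline\Pi$, (10) gives $J^{\rm cl}_\infty(s,\mu_N)=V_\infty(s)-\underline V$.

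Alternatively, we can follow $\Pi$ from $s$ to a state of $\overline\Pi$ and then stay on $\overline\Pi$. By (10), this has Cesàro cost $V_\infty(s)-\overline V$, which is smaller by $\Delta$. ∎

**Example 2.** The non-minimal orbit of [1, Ex. 1] consists of the cycles $0\to1\to0$ and $0\to-1\to0$. In both, the stage costs are $-1$ and then $1$. Hence $\Delta=0$, and every EMPC feedback is approximately optimal there, although [1, Thm. 20] does not apply.

### B. Convergence rate

To quantify $\delta$, we use strict dissipativity in the state only, which is implied by (3).

**Assumption 13 (Strict dissipativity).** There are a continuous $\lambda$ and $\alpha\in\mathcal K_\infty$ such that the rotated cost defined in (3) satisfies $\tilde\ell(x,u)\ge\alpha(\|x\|_{\mathbb S})$ for all feasible pairs.

Then $\tilde\ell=0$ on $\Pi$, so $V_\infty+\lambda$ is constant on $\mathbb S$ by (10). We shift $\lambda$ to make this constant zero and set $\tilde V_N:=V_N+\lambda$.

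**Lemma 14 (Rotated value function).** Let Assumptions 1, 3, 4, 10 and 13 hold. Then $\tilde V_N\ge0$ for all $N\ge0$, and there are $N_1\ge N_0$ and $\gamma\in\mathcal K_\infty$ with
$$\tilde V_N(x)\le\gamma(\|x\|_{\mathbb S})\qquad(N\ge N_1,\ x\in\mathbb X_N).\tag{11}$$

*Proof.* The continuous function $V_{\rm f}+\lambda$ does not increase along $u_{\rm f}$-trajectories. These accumulate in $\mathbb S\cap\mathbb X_{\rm f}$, where $V_{\rm f}+\lambda\ge V_\infty+\lambda=0$. So $V_{\rm f}+\lambda\ge0$ on $\mathbb X_{\rm f}$. Along a minimizer, $\tilde V_N(x)=\sum_{k<N}\tilde\ell(x_k,u(k))+(V_{\rm f}+\lambda)(x_N)\ge0$.

Let $\gamma_\lambda\in\mathcal K_\infty$ be a modulus of continuity of $\lambda$, and let $N\ge2N_0+p$. For $\|x\|_{\mathbb S}\le\eta$, Assumption 4(c) and Lemma 11 give $\tilde V_N(x)\le(\gamma_V+\gamma_\lambda)(\|x\|_{\mathbb S})$. On the rest of $\mathbb X_N$, we have $\tilde V_N\le B+\max\lambda$. Adding a sufficiently steep linear function to $\gamma_V+\gamma_\lambda$ yields $\gamma$. ∎

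In the setting of [1, Thm. 20], one may take $N_1=N_0$ and $\gamma=\gamma_V+\gamma_\lambda$. For any $N_1\ge N_0$ and $\gamma$ satisfying (11), define
$$R:=\max_{x\in\mathbb X}\|x\|_{\mathbb S},\qquad\psi(w):=\alpha(\min\{\eta,\gamma^{-1}(w)\}),\qquad T(w):=\max_{0\le v\le w}(v-\psi(v)).$$
The map $T$ is continuous and non-decreasing, with $0\le T(w)<w$ for $w>0$. Its iterates therefore decrease to zero.

**Theorem 15 (Explicit error term).** Let Assumptions 1, 3, 4, 10 and 13 hold. Then
$$\delta(N)\le T^{N-N_1+1}(\gamma(R))\qquad\text{for all }N\ge N_1.$$

*Proof.* Let $x\in\mathbb X_N$ and $M>N$, and let $u$ be a minimizer for $V_M(x)$. Set
$$d:=V_N(x)-V_M(x)\ge0,\qquad w_k:=d+\tilde V_{M-k}(x_k)\ge d.$$
Then $w_0=\tilde V_N(x)\le\gamma(R)$ and $w_k-w_{k+1}=\tilde\ell(x_k,u(k))\ge\alpha(\|x_k\|_{\mathbb S})$.

Let $k\le N-N_1$. If $\|x_k\|_{\mathbb S}\le\eta$, then $x_k\in\mathbb X_{N-k}$, and (2) gives $d\le V_{N-k}(x_k)-V_{M-k}(x_k)$. Thus
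$$w_k\le\tilde V_{N-k}(x_k)\le\gamma(\|x_k\|_{\mathbb S}).$$
In every case, therefore, $\|x_k\|_{\mathbb S}\ge\min\{\eta,\gamma^{-1}(w_k)\}$, and $w_{k+1}\le w_k-\psi(w_k)\le T(w_k)$. By monotonicity of $T$,
$$d\le w_{N-N_1+1}\le T^{N-N_1+1}(\gamma(R)).$$
Let $M\to\infty$. The right-hand side is non-increasing in $N$, so it bounds (6). ∎

Suppose that $\alpha(r)=ar^q$ and $\gamma(r)=br^\sigma$. The error term constructed in [1] is then of order $N^{-\sigma/(2q)}$.

- If $q=\sigma$ and $a<b$, our bound decays geometrically with ratio $1-a/b$.
- If $q>\sigma$, then $T(w)=w-\kappa w^{1+\theta}$ for small $w$, where $\theta=q/\sigma-1$ and $\kappa=ab^{-q/\sigma}$. Since $T(w)^{-\theta}-w^{-\theta}\to\theta\kappa$ as $w\to0$, our bound is asymptotic to $(\theta\kappa N)^{-\sigma/(q-\sigma)}$. For $q=2$ and $\sigma=1$, this is $b^2/(aN)$.

The bound is attained by the closed-loop cost itself. The following result covers both families of power functions when $R$ is small.

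**Proposition 16 (The error term is attained).** Let $\alpha,\gamma\in\mathcal K_\infty$ and $R>0$ be such that $\gamma-\alpha$ is strictly increasing on $[0,R]$. There is a system satisfying all assumptions of [1, Thm. 20], as well as Assumption 13 and (11) with these data, $\eta=R$ and $N_0=N_1=1$, for which
$$G_N=T^N(\gamma(R))\qquad\text{for every }N\ge1.$$

*Proof.* Here $T=(\gamma-\alpha)\circ\gamma^{-1}$ on $[0,\gamma(R)]$. The sequences $w_k:=T^k(\gamma(R))$ and $r_k:=\gamma^{-1}(w_k)$ are positive and decrease strictly to zero, and $\alpha(r_k)=w_k-w_{k+1}$. Set $z_\emptyset:=0$, and for nonempty $A\subseteq\{0,1,2,\dots\}$ let
$$z_A:=r_{\min A}(\cos\phi_A,\sin\phi_A),\qquad\phi_A:=\sum_{k\in A}3^{-k}.$$
The map $A\mapsto z_A$ is injective and continuous in the product topology. It is therefore a homeomorphism onto a compact set $\mathbb X\subset\mathbb R^2$. Let $\mathbb U:=\{0,r_0,r_1,\dots\}$, and distinguish two kinds of input.

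- If $u\ge\|z_A\|$ (*stop*), then $f(z_A,u):=0$ and $\ell(z_A,u):=\gamma(u)$.
- If $u<\|z_A\|$ (*continue*), then $f(z_A,u):=z_{A\setminus\{\min A\}}$ and $\ell(z_A,u):=\alpha(\|z_A\|)$.

The case distinction is locally constant away from $(0,0)$, and $\min A$ is locally constant for $A\ne\emptyset$. Moreover, $\|f(x,u)\|\le\|x\|$ and $\alpha(t)\le\ell(x,u)\le\gamma(t)$ for $t=\max\{\|x\|,u\}$. Hence $f$ and $\ell$ are continuous, and the system is strictly dissipative at the steady state $(0,0)$ with $\lambda=0$. With $\mathbb X_{\rm f}=\{0\}$ and $V_{\rm f}=0$, we have $\mathbb X_1=\mathbb X$ and $0\le V_N(x)\le\gamma(\|x\|)$ for $N\ge1$. All assumptions hold, and Theorems 9 and 15 give $G_N\le w_N$.

Now take $A=\{0,\dots,N-1,i\}$ with $i\ge N$. Continuing $N$ times does not reach the origin, so a feasible plan must stop at some time $k<N$. Its cost is then at least $(w_0-w_k)+w_k=w_0$. Stopping immediately is thus optimal and gives the closed-loop cost $w_0$. Continuing $N+1$ times reaches the origin at cost $w_0-w_N+\alpha(r_i)$. Hence $G_N\ge w_N-\alpha(r_i)$, and we let $i\to\infty$. ∎

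### C. An example with an unavoidable gap

The lower bound in Theorem 12 uses an unfavorable choice among minimizers. We now show that the gap can also occur for every choice, even if the terminal conditions are redesigned or discounts as in [7] are added.

Fix $D>0$. Let $\mathbb X=\mathbb U=[0,1]^2$ and $f(x,u)=u$, and write $x=(z,y)$, $u=(a,v)$. Define $\lambda(x):=Dz-y$ and $\ell(x,u):=\tilde\ell(x,u)-\lambda(x)+\lambda(u)$, where
$$\tilde\ell(x,u):=z(1-z)+a(1-a)+(2-z)y^2+(v-y)^2.$$
The zeros of $\tilde\ell$ form the non-minimal orbit with $y=0$ and $z=0,0,1,1$. By compactness, (3) holds. Take $\mathbb X_{\rm f}=\mathbb S$ and $V_{\rm f}=-\lambda$. As in Example 1, the functions $V_N$, $N\ge1$, share a Lipschitz constant. Thus all assumptions of [1, Thm. 20] except minimality hold. Since $h=-\lambda$ on $\mathbb S$, we have $\Delta=D$.

**Proposition 17 (Terminal conditions and discounts do not suffice).** For this system, let $N\ge2$, $\beta_0=1$, $\beta_1,\dots,\beta_{N-1}\ge0$ and $P:\mathbb X\to\mathbb R\cup\{+\infty\}$ with $P\not\equiv+\infty$. Let $\mu$ be any feedback that applies the first input of a minimizer of $\sum_{k<N}\beta_k\ell(x_k,u(k))+P(x_N)$. Then
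$$J^{\rm cl}_\infty(x,\mu)\ge V^{\rm uc}_\infty(x)+\Delta\qquad\text{for all }x=(z,y)\text{ with }y>0.$$

*Proof.* Every infinite trajectory satisfies
$$J^{\rm ces}_\infty(x,u)=\sum_{k=0}^\infty\tilde\ell(x_k,u(k))-\lambda(x)+\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\lambda(x_k).\tag{12}$$
In a minimizing prediction, we can vary $x_1=(z_1,y_1)$ while keeping all other states fixed. With $\beta:=\beta_1$, this state therefore minimizes
$$(1+\beta)z_1(1-z_1)+(y_1-y_0)^2+\beta(2-z_1)y_1^2+\beta(y_2-y_1)^2+(1-\beta)(Dz_1-y_1).$$
Minimizing over $y_1$ shows that $y_1$ is the projection onto $[0,1]$ of
$$\frac{y_0+\beta y_2+(1-\beta)/2}{1+\beta(3-z_1)}.$$
Minimizing over $z_1$ shows that $z_1=1$ whenever $\beta y_1^2+(\beta-1)D>0$.

If $\beta<1$, the closed loop has $y_k\ge(1-\beta)/8$ for all $k\ge1$, so its cost (12) is infinite. If $\beta=1$, induction gives $y_k>0$ and $z_k=1$ for all $k\ge1$. If $\beta>1$, again $z_k=1$ for all $k\ge1$.

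In the last two cases, let $\Sigma$ be the closed-loop sum of $\tilde\ell$, which we may assume finite. Then $y_k\to0$ and $J^{\rm cl}_\infty(x,\mu)=\Sigma-\lambda(x)+D$. A competitor can follow the closed loop until time $k\ge1$, jump to $(0,0)$ and stay there. By (12), its cost is at most $\Sigma+2y_k^2-\lambda(x)$. Letting $k\to\infty$ proves the claim. ∎

## V. EMPC with a penalized horizon

In the undiscounted case of Proposition 17, a terminal constraint can force every prediction to end on the best cycle, but the controller postpones this move forever. We prevent this by charging for the length of the prediction. For $\varepsilon>0$ and $x\in\mathbb X_N$, let
$$W(x):=\min_{\tau\in\mathbb I_{[0,N]}}\Big(V_\tau(x)+\frac{\varepsilon\tau}{N}\Big),$$
and let $\tau(x)$ be any minimizer. Set $\mu_{N,\varepsilon}(x):=\mu_{\tau(x)}(x)$ if $\tau(x)\ge1$, and $\mu_{N,\varepsilon}(x):=u_{\rm f}(x)$ otherwise. This is a static feedback that requires at most $N$ problems of type (1). Its performance depends on
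$$\underline V_{\rm f}:=\inf_{x\in\mathbb X_{\rm f}}\liminf_{K\to\infty}\frac1K\sum_{k=1}^KV_{\rm f}(x_k),\qquad\Delta_{\rm f}:=\overline V-\underline V_{\rm f},$$
where $(x_k)$ is generated by $u_{\rm f}$.

**Theorem 18 (Performance with a penalized horizon).** Let Assumptions 1, 3 and 4 hold. Then $0\le\Delta_{\rm f}\le\Delta$, and for all $N\ge1$, $\varepsilon>0$ and $x\in\mathbb X_N$, the closed loop stays in $\mathbb X_N$ and satisfies
$$J^{\rm cl}_\infty(x,\mu_{N,\varepsilon})\le V_N(x)-\underline V_{\rm f}+\varepsilon\le V^{\rm uc}_\infty(x)+\Delta_{\rm f}+\delta(N)+\varepsilon.$$

*Proof.* By (2), $V_N\le W\le V_N+\varepsilon$. At the successor of a state $x$, use the candidate horizon $\tau(x)-1$ if $\tau(x)\ge1$. If $\tau(x)=0$, use the horizon $0$ and Assumption 3. Summing along the closed loop gives
$$J^1_K(x,u)+\frac\varepsilon N\,\#\{k<K\mid\tau(x_k)\ge1\}\le W(x)-W(x_K).\tag{13}$$
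In particular, $x_K\in\mathbb X_N$. By Lemma 6, only finitely many $k$ have $\tau(x_k)\ge1$. So the closed loop eventually follows $u_{\rm f}$, with $W(x_k)=V_{\rm f}(x_k)$. Averaging (13) gives the first inequality, and (9) gives the second.

Since $V_{\rm f}\ge V_\infty$, Lemma 8 yields $\underline V_{\rm f}\ge\underline V$, i.e., $\Delta_{\rm f}\le\Delta$. Since $J^{\rm cl}_\infty\ge V^{\rm uc}_\infty$, letting $N\to\infty$ and $\varepsilon\to0$ gives $\Delta_{\rm f}\ge0$. ∎

Unlike $\Delta$ in Theorem 12, the constant $\Delta_{\rm f}$ can be influenced by design. Let $\mathbb S$ be finite, which allows for several disjoint or intersecting optimal orbits. Form the directed graph on $\mathbb S$ that has an edge $s\to f(s,u)$ of cost $\ell(s,u)$ for each pair $(s,u)$ on an optimal periodic orbit. By Lemma 20, every vertex lies on a cycle.

Each edge has a return path of opposite cost, namely the rest of its orbit. Hence the components are strongly connected. Moreover, a closed walk of cost $c$ gives one of cost $-c$, and both costs are nonnegative, so $c=0$. There is thus a function $V_{\rm f}$ on $\mathbb X_{\rm f}:=\mathbb S$, unique up to one constant per component, with
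$$V_{\rm f}(s)=\ell(s,u)+V_{\rm f}(f(s,u))\qquad\text{on all edges.}$$
In each component, select a simple cycle with the largest mean of $V_{\rm f}$, for example by Karp's algorithm [16], and fix the constant so that this mean is zero. Let $u_{\rm f}$ follow the selected cycle, and a shortest path to it from the other vertices. Then $V_{\rm f}$ is the Cesàro cost of $u_{\rm f}$, in the spirit of [1, Sec. V].

**Proposition 19 (Removing the gap).** Let Assumption 1 hold, let $\mathbb S$ be finite, and suppose that one of the following holds.

(i) There are $L\in\mathbb N$, $\eta>0$ and $\rho\in\mathcal K_\infty$ with these properties. The set $\mathbb S$ is reachable within $L$ steps from every state. Any $s\in\mathbb S$ and $x\in\mathbb X$ with $\|x-s\|\le\eta$ can be steered to each other within $L$ steps at cost at most $\rho(\|x-s\|)$.

(ii) Assumption 10 holds, and Assumptions 3 and 4 hold for some terminal cost $V'_{\rm f}$ on the terminal set $\mathbb S$.

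Then the terminal conditions constructed above satisfy Assumptions 3 and 4, and $\Delta_{\rm f}=0$. Consequently, for all $N\ge1$, $\varepsilon>0$ and $x\in\mathbb X_N$,
$$J^{\rm cl}_\infty(x,\mu_{N,\varepsilon})\le V^{\rm uc}_\infty(x)+\delta(N)+\varepsilon.$$

*Proof.* Assumption 3 holds with equality. In case (i), Assumption 4 follows from (2) with $N_0=L$, $\gamma_V=\rho$ and $B=L\max|\ell|+\max V_{\rm f}$.

In case (ii), mark the value functions for $V'_{\rm f}$ by a prime. The graph is connected, so by (10) we can shift $V'_{\rm f}$ to obtain $V_{\rm f}=V'_\infty\le V'_{\rm f}$ on $\mathbb S$. Then (1) and (4) give $V'_\infty\le V_N\le V'_N$. By Lemma 11, all three agree on $\mathbb S$ for $N\ge p-1$. Parts (a) and (b) of Assumption 4 are inherited. By (2), we may increase $N_0$ to at least $p-1$. The first inequality in (c) then follows from that for $V'_N$, and the second follows from (5) for $V'_\infty$.

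By construction, $\underline V_{\rm f}=0$. Since $V_\infty\le V_{\rm f}$ on $\mathbb S$ and no cycle has a positive mean of $V_{\rm f}$, Lemma 20 gives $\overline V\le0$. Hence $\Delta_{\rm f}\le0$, and Theorem 18 completes the proof. ∎

Case (ii) includes every system that satisfies the assumptions of [1, Thm. 20] other than minimality with a terminal equality constraint. It thus covers the system of Proposition 17. Since $\varepsilon$ is arbitrary, the rate of Theorem 15 is retained under the assumptions of that theorem. Under the same assumptions, (13) and Lemma 14 give $\sum_k\alpha(\|x_k\|_{\mathbb S})\le\gamma(\|x\|_{\mathbb S})+\varepsilon$ for $N\ge N_1$. This shows convergence to $\mathbb S$ and practical stability. We do not claim Lyapunov stability for the modified scheme.

## VI. Conclusion

We extended the non-averaged performance bound for EMPC with terminal conditions beyond minimal orbits and strict dissipativity, assuming bounded value functions that are regular near the optimal states. For a single optimal orbit, the asymptotic gap is the spread of the cycle means of the accumulated stage cost. Under strict dissipativity, the remaining error has an explicit bound that can be attained. Terminal conditions and fixed discounts cannot always close the gap, whereas a penalized horizon closes it under the conditions of Proposition 19. For several disjoint orbits or infinite $\mathbb S$, we have proved only an upper bound on the gap of the standard scheme.

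## Appendix

**Lemma 20 (Cycle decomposition).** Let Assumption 1 hold and let $\mathbb S$ be finite. The state marginal of each $\nu\in\mathcal M$ is a convex combination of uniform distributions on the states of minimal optimal periodic orbits.

*Proof.* By stationarity, $x$ and $f(x,u)$ have the same distribution under $\nu$. The weights $\omega(s,s'):=\nu\{x=s,\ f(x,u)=s'\}$ on $\mathbb S\times\mathbb S$ therefore have total mass one, with equal inflow and outflow at each vertex. Follow edges of positive weight until a vertex repeats, subtract the smallest weight along the resulting simple cycle, and iterate. This writes $\omega$ as a convex combination, with positive coefficients, of uniform distributions on the edges of simple cycles.

Equip each edge with a cheapest input realizing it, which exists by compactness. The cycles become minimal periodic orbits. Their average costs are nonnegative, and the convex combination of these costs is at most $\int\ell\,d\nu=0$. Hence all these orbits are optimal. ∎
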